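# Robust Learning of Quantum Channels from Optimally Few Gate Fidelities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of learning a unital quantum channel on $\mathbb C^d$ with Kraus rank $r$ from its average fidelities with random Clifford gates. The best available bounds on the number of fidelities are $O(d^2\log d)$ for $r=1$ and $O(r^5d^2\log d)$ in general. We prove that $O(rd^2)$ fidelities suffice, for all such channels at once. The estimator is a convex program which is stable under noise and tolerates the adversarial replacement of a fraction $c/r$ of the data. No choice of Clifford gates can improve the order of either the sample size or this fraction. With one extra factor $\log(3r)$ in the sample size, the guarantee extends to every unitary 3-design and to the Clifford groups of odd prime local dimension, which are not 3-designs.

## 1 Introduction

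Low-rank matrix recovery is a standard approach to learning quantum states and processes from few measurements. For processes, average gate fidelities are particularly useful measurements, because randomized benchmarking estimates them in a way that is insensitive to preparation and readout errors [13]. This protocol relies on a tractable group of gates, usually the Clifford group. Each fidelity is a rank-one linear measurement of the $d^2\times d^2$ Choi matrix of the channel, so a parameter count suggests that about $rd^2$ fidelities should determine a channel of Kraus rank $r$.

Existing guarantees for Clifford gates rest on the small-ball method [15], which works best when every relevant direction is seen by a constant fraction of the measurements. Here this fails: two channels of rank $r$ can have identical fidelities on all but a fraction $O(1/r)$ of the group. Kimmel and Liu [14] asked for guarantees at Kraus rank $r>1$. Roth et al. [23] treated $r=1$, noted that their proof gives $r^5d^2\log d$ in general, and raised the possibility that the rank scaling of Clifford gates is suboptimal. This leaves the following question: *can a channel of Kraus rank $r$ be learned from $O(rd^2)$ Clifford fidelities, and how many of them may be arbitrarily wrong?*

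We answer both parts up to constant factors.

### 1.1 Main contributions

- We show that $m=O(rd^2)$ random Clifford fidelities allow uniform and stable recovery by constrained least squares. This removes a factor $r^4\log d$, and improves the known bound even for unitary channels.
- With the same sample size, a second convex program tolerates $cm/r$ adversarial outliers. Its error is controlled by both the $\ell_2$ and the $\ell_1$ norm of the remaining noise.
- We prove matching impossibility results. At least $3rd^2/8$ fidelities are necessary, and $2m/r$ outliers prevent identification for every list of $m$ Clifford gates.
- Up to a factor $\log(3r)$, our upper bounds hold for any unitary 2-design whose least squares gradient has bounded matrix variance.

### 1.2 Related works

Kimmel and Liu [14] recover all unitary channels from 4-designs, and those satisfying a non-spikiness condition from 2-designs. Roth et al. [23] remove this condition for the Clifford group. Neither work gives a guarantee against outliers. Table 1 compares these results with ours.

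A parallel line of work samples measurement vectors from projective designs [6, 8, 16]. For Clifford orbits in dimension $D$, Kueng, Zhu and Gross [17] need $r^3D\log D$ measurements in the worst case. Huang and Li [12] reach $O(rD)$ for 4-designs, where the small-ball condition holds. Outliers in rank-one measurements were studied for Gaussian vectors in [10, 18].

Our proofs combine several known ideas. Level-set decompositions were used for restricted isometries by Bourgain [2] and by Haviv and Regev [11]. Burstein, Iosevich and Krause [3] encode signals by entropic descent with one potential shared across scales, for bounded orthonormal systems. We use the same accounting with the LogDet updates of [4] and sample compression [19]. The enlarged ghost sample goes back to Devroye [5]. For $r=1$, Proposition 3 below is of the same kind as the bounds on submatrices of heavy-tailed matrices in [9, 24]. The two ingredients specific to our setting are the clipping of the positive and negative parts of a matrix, and a small family of events which locates its rare large measurements.

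| Work | Gates | Kraus rank | Fidelities | Outlier fraction |
|---|---|---|---|---|
| [14] | 4-designs | $1$ | $d^2\,\mathrm{polylog}\,d$ | not covered |
| [23] | Qubit Cliffords | $1$ | $d^2\log d$ | not covered |
| [23], remark | Qubit Cliffords | $r$ | $r^5d^2\log d$ | not covered |
| Corollary 2 | Qubit Cliffords | $r$ | $rd^2$ (optimal) | $c/r$ (optimal) |
| Corollaries 1, 3 | 3-designs, qudit Cliffords | $r$ | $rd^2\log(3r)$ | $c/r$ |

*Table 1: Uniform recovery guarantees, up to constants. For qudits, the constants depend on the local dimension.*

### 1.3 Agenda

Section 2 describes the model. Sections 3 and 4 treat noisy and corrupted data under abstract moment assumptions. Section 5 verifies these assumptions for specific gate sets and states the lower bounds. Longer proofs are in Appendix A.

## 2 Setting, Notation and Assumptions

Let $d\ge2$, $D=d^2$ and $1\le r\le D$. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the trace and Frobenius norms. We write $[m]=\{1,\dots,m\}$ and $\mathrm{vec}(A)=\sum_jAe_j\otimes e_j$.

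A channel with Kraus operators $K_l$ has Choi matrix $X=d^{-1}\sum_l\mathrm{vec}(K_l)\mathrm{vec}(K_l)^*$, whose rank is the Kraus rank. Unital channels form the convex set
$$\mathcal C=\{X\succeq0:\ \mathrm{tr}_1X=\mathrm{tr}_2X=I/d\},$$
where $\mathrm{tr}_1,\mathrm{tr}_2$ are the partial traces. We denote by $\sigma_r(X)$ the sum of all but the $r$ largest eigenvalues of $X$.

For a unitary $U$, put $a=\sqrt d\,\mathrm{vec}(U)$, so that $\|a\|_2^2=D$. For Hermitian $W$, put $q_W(a)=a^*Wa$. The average gate fidelity between the channel and $U$ equals $(q_X(a)+d)/(d(d+1))$. We may therefore write the data as
$$y_i=q_X(a_i)+\xi_i+o_i,\qquad i\in[m],$$
where the $a_i$ come from i.i.d. gates. The noise $\xi$ and the sparse outlier vector $o$ are arbitrary. Both may depend on the gates, and so may $X$. We set $\mathcal A(W)=(q_W(a_i))_{i\le m}$.

Differences of elements of $\mathcal C$ lie in the real span $V$ of the matrices $A\otimes B$ with $A,B$ Hermitian and traceless. The orthogonal projection onto $V$ is
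$$\Pi W=W-\mathrm{tr}_2W\otimes I/d-I/d\otimes\mathrm{tr}_1W+(\mathrm{tr}\,W)I/D,$$
and it satisfies $\|\Pi W\|_1\le4\|W\|_1$. Recall that a unitary $t$-design is a distribution which matches the Haar moments of degree $(t,t)$.

**Assumption 1.** *The law of $U$ is a finitely supported unitary 2-design.*

Finite support only serves to avoid measurability questions. Since $q_{A\otimes B}(a)=d\,\mathrm{tr}(U^*AUB^\top)$, Schur orthogonality gives
$$q_W=\mathrm{tr}\,W+q_{\Pi W},\qquad \mathbb Eq_{\Pi W}=0,\qquad \mathbb Eq_{\Pi W}^2=\frac D{D-1}\|\Pi W\|_2^2.\tag{1}$$

**Assumption 2.** *There is $K\ge1$ such that $\mathbb E[q_\Delta(a)^2\,aa^*]\preceq K\|\Delta\|_2^2\,I$ for all $\Delta\in V$.*

This bounds the matrix second moment of the gradient $q_\Delta(a)aa^*$ of the square loss. It allows the kurtosis of $q_\Delta$ to grow with the rank. The last assumption is optional. It says that a large kurtosis is always detected by one of a few observables.

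**Assumption 3.** *There is a set $\mathcal P$ of at most $D^2$ Hermitian matrices of operator norm at most one such that, with $\|\Delta\|_{\mathcal P}=\max_{P\in\mathcal P}|\mathrm{tr}(P\Delta)|$,*
$$\mathbb Eq_\Delta^4\le K\|\Delta\|_2^2\big(\|\Delta\|_2^2+\|\Delta\|_{\mathcal P}^2\big)\quad\text{for all }\Delta\in V.$$

We set $L=1$ when Assumption 3 holds and $L=\log(3r)$ otherwise. The positive constants $c,C$ depend only on $K$ and may change from line to line. The relevant error directions belong to
$$\mathcal K=\{\Delta\in V:\ \|\Delta\|_2\le1,\ \|\Delta\|_1\le4\sqrt r\}.$$

**Lemma 1.** *Let $X,Z\in\mathcal C$ and $\Delta=Z-X$. Then $\|\Delta\|_2\le\sigma_r(X)/\sqrt r$ or $\Delta/\|\Delta\|_2\in\mathcal K$.*

*Proof.* Write $\Delta=\Delta_+-\Delta_-$ for the positive and negative parts. Since $-\Delta\preceq X$, the ordered eigenvalues of $\Delta_-$ are at most those of $X$. Hence $\|\Delta\|_1=2\,\mathrm{tr}\,\Delta_-\le2\sqrt r\|\Delta\|_2+2\sigma_r(X)$. ∎

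## 3 The Noisy Case with Least Squares

We first bound $\mathcal A$ from below on $\mathcal K$. The tool is a short description of clipped quadratic forms on a finite sample. Let $\mathrm{clip}(x)=\min(1,\max(0,x))$. For $W\succeq0$ and $H\succ0$, define
$$f_W(a)=\mathrm{clip}(q_W(a)),\qquad h_H(a)=\mathrm{clip}(a^*H^{-1}a-1).$$
The following procedure is mirror descent in the LogDet geometry. It is used only in the analysis.

**Algorithm: Multistage LogDet Encoding**

- *Input:* a matrix $W\succeq0$, vectors $a_i$ with $\|a_i\|_2^2=D$, and index sets $I_1,\dots,I_J$.
- Set $H=D\cdot I$.
- For each stage $j=1,\dots,J$: while some $i\in I_j$ has $|h_H(a_i)-f_W(a_i)|>2^{-j}$, update
$$H\leftarrow H+2^{-j-3}\,\mathrm{sign}\big(h_H(a_i)-f_W(a_i)\big)\,a_ia_i^*.$$

**Proposition 1.** *The matrix $H$ stays positive definite, and the numbers $k_j$ of updates per stage satisfy $\sum_j4^{-j}k_j\le16D\,\mathrm{tr}\,W$.*

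The value of $H$ after a stage depends on the updates made so far, but not on their order. Counting these descriptions gives a deviation inequality which needs no moment assumption.

**Proposition 2.** *Let $\mathcal E_1,\dots,\mathcal E_J$ be fixed finite families of subsets of $\mathbb C^D$, let $0<\theta\le1/2$ and $u\ge1$, and put*
$$\Gamma=D\log(1/\theta)+\sum_j4^{-j}\log|\mathcal E_j|+u.$$
*With probability at least $1-4e^{-u}$, the following holds for all $E_j\in\mathcal E_j$ and all $g=f_{W_+}-f_{W_-}$ with $W_\pm\succeq0$ and $\mathrm{tr}(W_++W_-)\le1$:*
$$\sum_{j=1}^J4^{-j}\,\mathbb P\big(|g(a)|>6\cdot2^{-j},\,a\in E_j\big)\le C\Big(\frac1m\sum_{i=1}^mg(a_i)^2+\theta\sum_{j=1}^J4^{-j}\,\mathbb P(E_j)+\frac\Gamma m\Big).$$

Taking $E_j=\mathbb C^D$ will force $\theta$ to be of order $1/r$, which costs a logarithm. Under Assumption 3, we can choose small sets $E_j$ which capture the large values of $g$, and a constant $\theta$ is enough.

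**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $m\ge CrDL$. With probability at least $1-e^{-cm/r}$,*
$$\frac1m\sum_{i=1}^m\min\big(q_\Delta(a_i)^2,\,r\big)\ge c\quad\text{for all }\Delta\in\mathcal K\text{ with }\|\Delta\|_2=1.\tag{2}$$
*On this event, if $o=0$, then for all $X\in\mathcal C$ and all $\xi$, every minimizer $\widehat X$ of $\|y-\mathcal A(Z)\|_2$ over $\mathcal C$ satisfies*
$$\|\widehat X-X\|_2\le\frac{\sigma_r(X)}{\sqrt r}+C\frac{\|\xi\|_2}{\sqrt m}.$$

These statements are proved in Appendix A.2. Because of the truncation, (2) survives the deletion of a small multiple of $m/r$ measurements. Channels therefore remain identifiable in the presence of outliers. We next show that they can still be found by convex programming.

## 4 The Corrupted Case with a Huber Norm

Define a norm on $\mathbb R^m$ by
$$N(v)=\min_{v=v'+v''}\Big(\frac{\|v'\|_2}{\sqrt m}+\frac{\sqrt r\|v''\|_1}m\Big)=\max\Big\{\frac{\langle h,v\rangle}m:\ \|h\|_2\le\sqrt m,\ \|h\|_\infty\le\sqrt r\Big\}.$$
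Our estimator is
$$\widehat X\in\operatorname*{argmin}_{Z\in\mathcal C}N\big(y-\mathcal A(Z)\big).\tag{3}$$
This is a semidefinite program of size polynomial in $m$ and $d$. It uses $r$, but not the noise level. Similar square-root formulations appear in robust sparse regression [22].

To analyze (3), we must show that no small set of measurements has too much influence.

**Proposition 3.** *Suppose that Assumption 1 holds, and let $\varepsilon>0$. There are $C_\varepsilon,c_\varepsilon>0$, depending only on $\varepsilon$ and $K$, such that if $m\ge C_\varepsilon rDL$, then with probability at least $1-D^{-2}$,*
$$\sum_{i\in\mathcal O}|q_\Delta(a_i)|\le\frac{\varepsilon m}{\sqrt r}\quad\text{for all }\Delta\in\mathcal K\text{ and all }\mathcal O\subset[m]\text{ with }|\mathcal O|\le\frac{c_\varepsilon m}r.$$

No clipping is available here, since the sum includes the largest measurements. The proof uses a second multistage encoding. Its cost is offset by ghost samples which grow with the scale.

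**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $m\ge CrDL$. With probability at least $1-2D^{-2}$, for all $X\in\mathcal C$, all $\xi$ and all $o$ with at most $cm/r$ nonzero entries, the estimator (3) satisfies*
$$\|\widehat X-X\|_2\le\frac{\sigma_r(X)}{\sqrt r}+C\min\Big(\frac{\|\xi\|_2}{\sqrt m},\ \frac{\sqrt r\|\xi\|_1}m\Big).$$

Both statements are proved in Appendix A.3. When $X$ has rank at most $r$ and $\xi=0$, recovery is exact whatever the size of the outliers.

## 5 Applications

It remains to check the assumptions. Lemmas 2 and 4 and Proposition 4 are proved in Appendix A.4.

### 5.1 Unitary 3-designs

**Lemma 2.** *Every unitary 3-design satisfies Assumption 2 with $K=47$.*

**Corollary 1.** *For every finitely supported unitary 3-design, Theorems 1 and 2 apply with absolute constants when $m\ge Crd^2\log(3r)$.*

### 5.2 Multi-qubit Clifford gates

Upper bounds on moments can be transferred from stabilizer states to Clifford gates.

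**Lemma 3.** *Let $d=p^n$ with $p$ prime. Let $U$ be a uniform Clifford gate and $\psi\in\mathbb C^D$ a uniform stabilizer state. Then $\mathbb E\varphi(aa^*)\le4\,\mathbb E\varphi(D\psi\psi^*)$ for every function $\varphi\ge0$.*

*Proof.* Up to phases, $U\mapsto a/\sqrt D$ is an injection into the stabilizer states of $2n$ qudits. The two sets have cardinalities $p^{2n^2+3n}\prod_{j\le n}(1-p^{-2j})$ and $p^{2n^2+3n}\prod_{j\le2n}(1+p^{-j})$, see [7, 26]. Their ratio is at least $\prod_{j\ge1}(1-2^{-j})>1/4$. ∎

**Lemma 4.** *For $d=2^n$, uniform Clifford gates satisfy Assumption 3 with $K=56$, where $\mathcal P$ is the set of Pauli matrices on $2n$ qubits.*

The multi-qubit Clifford group is a 3-design [25, 26]. All three assumptions therefore hold, and Theorem 2 gives our main result.

**Corollary 2.** *Let $d=2^n$ and draw $m\ge Crd^2$ uniform Clifford gates. With probability at least $1-2d^{-4}$, the following holds for every unital channel. Suppose that its fidelities are observed with an error vector $e\in\mathbb R^m$, and that up to $cm/r$ of them are then replaced arbitrarily. Then the estimator (3) satisfies*
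$$\|\widehat X-X\|_2\le\frac{\sigma_r(X)}{\sqrt r}+Cd^2\min\Big(\frac{\|e\|_2}{\sqrt m},\ \frac{\sqrt r\|e\|_1}m\Big).$$
*The constants $c,C$ are absolute.*

The sample size and the number of outliers both have the best possible order.

**Proposition 4.**

1. *If the fidelities with $m$ fixed unitaries distinguish all unital channels of Kraus rank at most $r$, then $m\ge3rd^2/8$.*
2. *For $d=2^n$ and any list of $m$ Clifford gates, there are two unital channels of Kraus rank at most $r$, with orthogonal Choi matrices, whose fidelities differ on at most $2m/r$ gates of the list.*

### 5.3 Qudit Clifford gates

For $d=p^n$ with $p$ an odd prime, the Clifford group is a 2-design but not a 3-design [25, 26]. The shadow norm bound of Mao, Yi and Zhu [20] implies that a uniform stabilizer state $\psi\in\mathbb C^D$ satisfies
$$D^3\,\mathbb E\big[(\psi^*\Delta\psi)^2\,\psi^*\rho\psi\big]\le(2p-1)\|\Delta\|_2^2$$
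for every traceless Hermitian $\Delta$ and every density matrix $\rho$. By Lemma 3, Assumption 2 holds with $K=8p$.

**Corollary 3.** *For uniform Clifford gates in dimension $d=p^n$, Theorems 1 and 2 apply when $m\ge Crd^2\log(3r)$, with constants depending only on $p$.*

## 6 Conclusion

Learning all unital multi-qubit channels of Kraus rank $r$ takes $\Theta(rd^2)$ Clifford fidelities, and the largest tolerable fraction of outliers is $\Theta(1/r)$. A single convex program attains both limits. We have not optimized the constants, and we do not determine whether the factor $\log(3r)$ in Corollaries 1 and 3 is necessary. Another open direction is a first-order method with the same guarantees.

## A Proofs

### A.1 Two auxiliary lemmas

**Lemma 5.** *Let $a_1,a_2,\dots$ be i.i.d., let $\Lambda\ge2$ be an integer, and put $T=[m]$ and $T'=[\Lambda m]\setminus T$. Consider a countable list of sets $S\subset[\Lambda m]$ with weights $\pi_S$ summing to at most one. Suppose that the weighted list is built from the sequence by a rule which commutes with permutations of the first $\Lambda m$ terms. Then each inequality below holds for all $S$ simultaneously with probability at least $1-e^{-u}$.*

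1. *If $\Lambda=2$, then $|S\cap T'|\le3|S\cap T|+2\log(1/\pi_S)+2u$. The same is true with $T$ and $T'$ exchanged.*
2. *If $\Lambda\ge8$, then $|S\cap T|\le2\big(|S\cap T'|+\log(1/\pi_S)+u\big)/\log\Lambda$.*

*Proof.* Split $[\Lambda m]$ into residue classes modulo $m$, and permute the terms of each class independently and uniformly. This preserves the law of the sequence. Conditionally on the sequence before permutation, the list is fixed and $T$ consists of one uniform element from each class.

For $\Lambda=2$, we have $\mathbb E\exp((|S\cap T'|-3|S\cap T|)/2)\le1$, because $(e^{1/2}+e^{-3/2})/2<1$. For general $\Lambda$, if $S$ has $s_i$ elements in class $i$, then
$$\mathbb E\Lambda^{|S\cap T|}=\prod_i\big(1+(\Lambda-1)s_i/\Lambda\big)\le e^{|S|}.$$
Apply Markov's inequality with failure probability $\pi_Se^{-u}$ and take a union bound. In the second case, use $|S|=|S\cap T|+|S\cap T'|$ and $\log\Lambda-1\ge\frac12\log\Lambda$. ∎

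**Lemma 6.** *Under Assumption 3, for every $\alpha\ge1$ there is $\mathcal N_\alpha\subset\mathcal K$ with $\log|\mathcal N_\alpha|\le Cr\log^2(D)/\alpha$ such that every $\Delta\in\mathcal K$ has an approximation $\Delta'\in\mathcal N_\alpha$ with $\mathbb Eq_{\Delta-\Delta'}^4\le20K\alpha$.*

*Proof.* We use matrix multiplicative weights, as in [1]. Fix a density matrix $\rho$ and $\delta>0$. Start from $M=0$ and let $\tau=e^M/\mathrm{tr}\,e^M$. While some $P\in\pm\mathcal P$ has $\mathrm{tr}(P(\rho-\tau))>\delta$, add $\delta P/2$ to $M$.

An update can occur only if $\delta<2$. By the Golden–Thompson inequality, it changes the relative entropy of $\rho$ with respect to $\tau$ by at most $\frac\delta2\mathrm{tr}(P(\tau-\rho))+\delta^2/4\le-\delta^2/4$. There are thus at most $4\log(D)/\delta^2$ updates, and at most $(2D^2+1)^{4\log(D)/\delta^2}$ possible outputs.

Every $\Delta\in\mathcal K$ equals $2\sqrt r(\rho-\rho')$ for two density matrices. Take $\delta=\sqrt\alpha/(8\sqrt r)$, and keep one element of $\mathcal K$ for each pair of outputs that occurs. Two elements with the same pair differ by at most $\sqrt\alpha$ in $\|\cdot\|_{\mathcal P}$ and by at most $2$ in $\|\cdot\|_2$. Assumption 3 gives the bound $4K(4+\alpha)\le20K\alpha$. ∎

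### A.2 Proofs for Section 3

#### A.2.1 Proof of Proposition 1

Let $M=W+I/D$ and
$$\Phi(H)=\mathrm{tr}(HM)-\log\det(HM)-D\ge0.$$
Initially, $\Phi\le D\,\mathrm{tr}\,W$. Consider an update at a vector $a$ during stage $j$. Put $\alpha=2^{-j}$, $\beta=\alpha/8$, $x=a^*H^{-1}a$ and $\mu=a^*Ma=q_W(a)+1$. Whenever $1+sx>0$, the matrix $H+saa^*$ is positive definite and
$$\Phi(H+saa^*)-\Phi(H)=s\mu-\log(1+sx).$$

If $h_H(a)>f_W(a)+\alpha$, then $\mu+\alpha\le\min(x,2)$ and $s=\beta$. The change is at most $\beta\mu-\log(1+\beta(\mu+\alpha))\le-\beta\alpha+2\beta^2$.

If $h_H(a)<f_W(a)-\alpha$, then $x\le2$, $\mu\ge x+\alpha$ and $s=-\beta$. Since $\beta x\le1/4$, the new matrix is positive definite. The change is at most $-\beta\mu+\beta x+\beta^2x^2\le-\beta\alpha+4\beta^2$.

In both cases, $\Phi$ decreases by at least $\alpha^2/16$. Summing over the updates proves the claim. ∎

#### A.2.2 Proof of Proposition 2

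Add a ghost sample $a_{m+1},\dots,a_{2m}$, and let $T,T'$ be as in Lemma 5. Given $W_\pm$ and $(E_j)$, encode both matrices using $I_j=\{i\le2m:a_i\in E_j\}$. Let $k_j$ count the updates of both runs at stage $j$, so that $\sum_j4^{-j}k_j\le16D$.

Let $\widehat g_j$ be the difference of the two functions $h_H$ after stage $j$. On $I_j$, it is within $2\cdot2^{-j}$ of $g$. Hence $S_j=\{i\in I_j:|\widehat g_j(a_i)|>4\cdot2^{-j}\}$ satisfies
$$\{i\in I_j:|g(a_i)|>6\cdot2^{-j}\}\subset S_j\subset\{i:|g(a_i)|>2\cdot2^{-j}\}.\tag{4}$$

*Weights.* The set $S_j$ is determined by a record $(E_l,\kappa_l)_{l\le j}$. Here $\kappa_l$ is a multiset over $I_l\times\{\pm\}^2$, giving the index, the run and the sign of each update. Assign to every possible record the weight
$$2^{-j}\prod_{l\le j}|\mathcal E_l|^{-1}\,\theta^{|\kappa_l|}(1-\theta)^{4|I_l|}.$$
Records that do not give positive definite matrices are assigned the empty set. The multiplicities carry geometric distributions, so the total weight is at most one. For the record of $S_j$, the logarithm of the inverse weight is at most $\sum_{l\le j}\ell_l$, where
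$$\ell_l=1+\log|\mathcal E_l|+k_l\log(1/\theta)+8\theta|I_l|.$$

Apply Lemma 5 to these records, and separately to the sets $I_j$ with weights $2^{-j}/|\mathcal E_j|$. With probability at least $1-2e^{-u}$, for all choices of $W_\pm$, $(E_l)$ and $j$,
$$|S_j\cap T'|\le3|S_j\cap T|+2\sum_{l\le j}\ell_l+2u,\qquad|I_j|\le4|I_j\cap T'|+2\big(j+\log|\mathcal E_j|+u\big).$$

*Summation.* Put
$$\phi=\sum_j4^{-j}\mathbf 1\{|g|>6\cdot2^{-j}\}\mathbf 1_{E_j},\qquad\chi=\sum_j4^{-j}\mathbf 1_{E_j}.$$
Multiply the inequality for $S_j$ by $4^{-j}$ and sum over $j$. Using (4), the bound on $|I_j|$, and $\sum_j4^{-j}\mathbf 1\{|g|>2\cdot2^{-j}\}\le g^2/3$, we obtain an absolute constant $C_0\ge8$ such that
$$\sum_{i\in T'}\phi(a_i)\le\sum_{i\in T}g(a_i)^2+C_0\theta\sum_{i\in T'}\chi(a_i)+C_0\Gamma.\tag{5}$$

*Removing the ghost sample.* Suppose that the first $m$ points admit a choice of $W_\pm$ and $(E_j)$ with
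$$\tfrac m2\mathbb E\phi>\sum_{i\in T}g(a_i)^2+4C_0\theta m\,\mathbb E\chi+C_0\Gamma.$$
Fix one such choice. We have $0\le\phi\le1$ and $m\mathbb E\phi\ge16$. By Chebyshev's inequality, the ghost sum of $\phi$ is at least $m\mathbb E\phi/2$ with probability at least $3/4$. By Markov's inequality, the ghost sum of $\chi$ is at most $4m\mathbb E\chi$ with probability at least $3/4$. So (5) fails with conditional probability at least $1/2$. Such a choice therefore exists with probability at most $4e^{-u}$. ∎

#### A.2.3 Proof of Theorem 1

Fix $\Delta\in\mathcal K$ with $\|\Delta\|_2=1$. Set $B=8K\sqrt r$, $W_\pm=\Delta_\pm/B$ and $g=f_{W_+}-f_{W_-}$. Then $B|g|\le\min(|q_\Delta|,B)$, and $Bg=q_\Delta$ wherever $q_{|\Delta|}\le B$. By (1) and Assumption 2,
$$B^2\,\mathbb Eg^2\ge\mathbb Eq_\Delta^2-\frac{\mathbb E[q_\Delta^2\,q_{|\Delta|}]}B\ge1-\frac{4K\sqrt r}B=\frac12.$$

Let $\alpha_j=B2^{-j}$, and let $J$ be the first index with $\alpha_J\le1/12$. Since $|g|\le1$, we have $g^2\le144\sum_{j\le J}4^{-j}\mathbf 1\{|g|>6\cdot2^{-j}\}+36\cdot4^{-J}$. Consequently,
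$$\sum_{j\le J}\alpha_j^2\,\mathbb P(|g|>6\cdot2^{-j})\ge1/576.\tag{6}$$

We apply Proposition 2, multiplied by $B^2$, with $u=cm/r$ for a small $c$. In each of the two cases below, it yields $B^2m^{-1}\sum_ig(a_i)^2\ge c$ uniformly in $\Delta$. This implies (2), because $B^2g^2\le64K^2\min(q_\Delta^2,r)$.

*Without Assumption 3.* Take $\mathcal E_j=\{\mathbb C^D\}$ and $\theta=c/B^2$. When $m\ge CrD\log(3r)$, the last two terms of Proposition 2 contribute at most half of the lower bound (6).

*With Assumption 3.* Let $A=40\cdot1152\,K$. If $\alpha_j\le A$, take $\mathcal E_j=\{\mathbb C^D\}$. Otherwise, let $\mathcal E_j$ consist of the sets $\{|q_{\Delta'}|>3\alpha_j\}$ for $\Delta'\in\mathcal N_{\alpha_j}$, and select $E_j$ using the approximation $\Delta_j'$ of $\Delta$ from Lemma 6.

For $\alpha_j>A$, the event $F_j=\{|q_{\Delta-\Delta_j'}|>\alpha_j\}$ has probability at most $20K/\alpha_j^3$. Thus $\sum_{\alpha_j>A}\alpha_j^2\,\mathbb P(F_j)\le40K/A=1/1152$. Moreover,
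$$\{|g|>6\cdot2^{-j}\}\subset E_j\cup F_j,\qquad E_j\subset\{|q_\Delta|>2\alpha_j\}\cup F_j.$$
Together with (6), these inclusions give
$$\sum_j\alpha_j^2\,\mathbb P(|g|>6\cdot2^{-j},\,E_j)\ge\frac1{1152},\qquad\sum_j\alpha_j^2\,\mathbb P(E_j)\le\frac43A^2+\frac13\mathbb Eq_\Delta^2+1\le C.$$
Finally, $\sum_j\alpha_j^2\log|\mathcal E_j|\le Cr^{3/2}\log^2D\le CrD$, since $r\le D$. A small constant $\theta$ and $m\ge CrD$ therefore suffice.

*Least squares.* Optimality gives $\|\mathcal A(\widehat X-X)\|_2\le2\|\xi\|_2$. Lemma 1 and (2) then give the error bound. ∎

### A.3 Proofs for Section 4

#### A.3.1 Proof of Proposition 3

For $\Delta\in\mathcal K$, put $W=|\Delta|/(4\sqrt r)$ and $w=q_W$. Then $\mathrm{tr}\,W\le1$, $0\le w\le D$ and $|q_\Delta|\le4\sqrt r\,w$. By (1), we have $\mathbb Ew^2\le2$, and $\mathbb P(w>t)\le1/(rt^2)$ for $t\ge4$.

Fix a power of two $t_0\ge4$. Below, $s$ and $t$ range over the powers of two in $[t_0,D]$. We will prove that, uniformly in $\Delta$ and with $C$ independent of $t_0$,
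$$\sum_tt\,\#\{i\le m:w(a_i)>16t\}\le C\Big(\frac m{r\sqrt{t_0}}+DL\Big).\tag{7}$$
This is enough. Indeed, $w\le16t_0+32\sum_tt\,\mathbf 1\{w>16t\}$, so
$$\sum_{i\in\mathcal O}|q_\Delta(a_i)|\le C\sqrt r\Big(t_0|\mathcal O|+\frac m{r\sqrt{t_0}}+DL\Big).$$
We then choose $t_0$, $c_\varepsilon$ and $C_\varepsilon$ in this order.

**Step 1: exceptional sets and ghost sizes.** Without Assumption 3, set $E_t=\emptyset$ and $\Lambda_t=\lceil8\sqrt t\rceil$.

With Assumption 3, set $\Lambda_t=\lceil8(rt)^{1/10}\rceil$. The matrix $\widetilde\Delta=\sqrt r\,\Pi W$ belongs to $\mathcal K$, and $w=\mathrm{tr}\,W+q_{\widetilde\Delta}/\sqrt r$. Let $\Delta'\in\mathcal N_{\sqrt r}$ be its approximation from Lemma 6. Put $E_t=\{|q_{\Delta'}|>t\sqrt r/2\}$ for $t\le r^{1/4}$, and $E_t=\emptyset$ otherwise.

For $t\le r^{1/4}$, the conditions $w>t$ and $a\notin E_t$ force $q_{\widetilde\Delta-\Delta'}>t\sqrt r/4$. This has probability at most $Cr^{-3/2}t^{-4}$. For $t>r^{1/4}$, we have $\Lambda_t\le9\sqrt t$. With or without Assumption 3, we conclude that
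$$\Lambda_t\,\mathbb P(w>t,\ a\notin E_t)\le\frac C{rt^{3/2}},\qquad\Lambda_t\le9\sqrt{rt},\qquad\log(2rt)\le CL\log\Lambda_t.\tag{8}$$
Since $\Lambda_t\le\Lambda_s\le(s/t)\Lambda_t$ for $t\le s$, we also have
$$\sum_{t\le s}\frac t{\log\Lambda_t}\le\frac{Cs}{\log\Lambda_s}.\tag{9}$$

Let $n_t$ be the number of possible sets $E_t$. Lemma 6 gives $\sum_tt\log n_t\le Cr^{3/4}\log^2D\le CD$. Each nonempty $E_t$ has probability at most $8/(rt^2)$. By a Chernoff bound, outside an event of probability $D^{-4}$ for each $t$, every such set contains at most $16m/(rt^2)+\log n_t+4\log D$ sample points. Only $t\le r^{1/4}$ contributes, so
$$\sum_tt\,\#\{i\le m:a_i\in E_t\}\le C\Big(\frac m{rt_0}+D\Big).\tag{10}$$

**Step 2: a uniform bound for thin factors.** Let $k=1+\lceil7\log r\rceil$. For $Y\in\mathbb C^{D\times k}$, put $z_Y(a)=\|Y^*a\|_2^2$. We claim that with probability at least $1-2D^{-4}\log_2D$, for all $Y$ and all choices of $(E_t)$,
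$$\begin{aligned}&\sum_tt\,\#\{i\le m:z_Y(a_i)>8t,\ a_i\notin E_t\}\\&\qquad\le2m\sum_tt\Lambda_t\,\mathbb P(z_Y>2t,\ a\notin E_t)+C\Big(DL\|Y\|_2^2+\frac m{rt_0}+D\Big).\end{aligned}\tag{11}$$

Extend the sample to an infinite i.i.d. sequence. Fix a $1/2$-net $\mathcal V$ of the unit sphere of $\mathbb C^k$ with $|\mathcal V|\le25^k$. Start from $\widehat Y=0$ and go through the values of $t$ in decreasing order. While some $i\le\Lambda_tm$ has $\|(Y-\widehat Y)^*a_i\|_2>\sqrt t/2$, choose $v\in\mathcal V$ with $\mathrm{Re}\langle v,(Y-\widehat Y)^*a_i\rangle\ge\sqrt t/4$ and update
$$\widehat Y\leftarrow\widehat Y+\frac{\sqrt t}{4D}\,a_iv^*.$$
Each update decreases $\|Y-\widehat Y\|_2^2$ by at least $t/(16D)$. The numbers of updates therefore satisfy $\sum_ttk_t\le16D\|Y\|_2^2$.

At the end of stage $t$, define
$$S_t=\{i\le\Lambda_tm:\ \|\widehat Y^*a_i\|_2>2\sqrt t,\ a_i\notin E_t\}.$$
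Among the indices $i\le\Lambda_tm$ with $a_i\notin E_t$, this set contains all those with $z_Y(a_i)>8t$, and only indices with $z_Y(a_i)>2t$.

The set $S_t$ is determined by $E_t$ and by multisets $\kappa_s$ over $[\Lambda_sm]\times\mathcal V$ for $s\ge t$. With $\theta_s=(|\mathcal V|\Lambda_srs^2)^{-1}$, give every such record the weight
$$n_t^{-1}\prod_{s\ge t}\theta_s^{|\kappa_s|}(1-\theta_s)^{|\mathcal V|\Lambda_sm}.$$
These weights sum to one, and $\log(1/\theta_s)\le CL\log\Lambda_s$ by (8). Permuting the first $\Lambda_tm$ terms preserves every prefix $[\Lambda_sm]$ with $s\ge t$, so Lemma 5 applies. Write $T_t'=[\Lambda_tm]\setminus[m]$. For each $t$, with probability at least $1-D^{-4}$, all records satisfy
$$|S_t\cap[m]|\le\frac2{\log\Lambda_t}\Big(|S_t\cap T_t'|+\sum_{s\ge t}\Big(CLk_s\log\Lambda_s+\frac{2m}{rs^2}\Big)+\log n_t+4\log D\Big).$$

Multiply by $t$ and sum. By (9), the terms containing $k_s$ contribute at most $CL\sum_ssk_s$. Applying (9) at the largest $s$ shows that the terms $\log D$ contribute at most $CD$. Thus
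$$\sum_tt\,|S_t\cap[m]|\le\sum_tt\,\#\{i\in T_t':z_Y(a_i)>2t,\ a_i\notin E_t\}+C\Big(DL\|Y\|_2^2+\frac m{rt_0}+D\Big).$$

Suppose that the first $m$ points admit a choice of $Y$ and $(E_t)$ violating (11), and fix it. By Markov's inequality, the ghost sum above is at most twice its expectation with probability at least $1/2$. In that case the last display fails. This proves the claim.

**Step 3: averaging over a sketch.** Apply (11) to $Y=W^{1/2}G/\sqrt k$, where $G$ is an independent standard complex Gaussian $D\times k$ matrix, and take the expectation over $G$. We have $\mathbb E\|Y\|_2^2\le1$. For fixed $a$, the variable $z_Y(a)$ is distributed as $w(a)\zeta$, where $\zeta$ is the mean of $k$ standard exponential variables.

The Paley–Zygmund inequality gives $\mathbb P(\zeta>1/2)\ge1/8$. The expected left side of (11) is therefore at least
$$\frac18\sum_tt\,\#\{i\le m:w(a_i)>16t,\ a_i\notin E_t\}.$$

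For $x\ge2$, a Chernoff bound gives $\mathbb P(\zeta>x)\le(xe^{1-x})^k\le Cr^{-2}x^{-2}$. Separating the cases $w>t$ and $w\le t$, we find
$$\mathbb E_G\,\mathbb P(z_Y>2t,\ a\notin E_t)\le\mathbb P(w>t,\ a\notin E_t)+\frac{C\,\mathbb Ew^2}{r^2t^2}.$$
By (8), the expected right side of (11) is at most $C(m/(r\sqrt{t_0})+DL)$. Adding (10) proves (7). The total failure probability is at most $3D^{-4}\log_2D\le D^{-2}$. ∎

#### A.3.2 Proof of Theorem 2

Let $\Delta\in\mathcal K$ have unit Frobenius norm, and let $s$ be the left side of (2). Truncate the entries of $\mathcal A(\Delta)$ to $[-\sqrt r,\sqrt r]$ and multiply them by $\min(1,s^{-1/2})$. The resulting vector is feasible in the dual formula for $N$. Hence $N(\mathcal A(\Delta))\ge\min(s,\sqrt s)\ge c_1$ for a constant $c_1>0$.

We work on the events of Theorem 1 and of Proposition 3 with $\varepsilon=c_1/6$. For $C$ large, they hold together with probability at least $1-2D^{-2}$.

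Now put $\Delta=\widehat X-X$ and $v=\mathcal A(\Delta)$. By Lemma 1, we may assume that $\Delta/\|\Delta\|_2\in\mathcal K$. Optimality gives $N(\xi+o-v)\le N(\xi+o)$, so
$$N(o-v)\le\sqrt r\|o\|_1/m+2N(\xi).$$

Let $\mathcal O$ be the support of $o$, and let $h'$ attain the maximum defining $N(v)$. Set $h_i=\sqrt r\,\mathrm{sign}(o_i)$ on $\mathcal O$ and $h_i=-h_i'/2$ elsewhere. This vector is feasible when $r|\mathcal O|\le m/2$, and it shows that
$$N(o-v)\ge\frac{\sqrt r\|o\|_1}m+\frac{N(v)}2-\frac{3\sqrt r}{2m}\sum_{i\in\mathcal O}|v_i|\ge\frac{\sqrt r\|o\|_1}m+\frac{c_1}4\|\Delta\|_2.$$
Thus $\|\Delta\|_2\le8N(\xi)/c_1$, and $N(\xi)$ is at most the minimum in the statement. ∎

### A.4 Proofs for Section 5

#### A.4.1 Proof of Lemma 2

Let $\Delta\in V$ with $\|\Delta\|_2=1$, and let $x$ be a unit vector. The quantity $\mathbb E[q_\Delta^2q_{xx^*}]$ is a moment of degree $(3,3)$, so we may take $U$ to be Haar distributed. We compare it with a Gaussian matrix through the polar decomposition, following the idea of [21].

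Let $G$ have i.i.d. complex Gaussian entries of variance $1/d$. Then $G=UR$, where $R=(G^*G)^{1/2}$ is independent of $U$. The map $B\mapsto\mathbb E[RBR]$ fixes $I$ and commutes with unitary conjugation. It therefore acts on traceless matrices as a scalar $\lambda$. Taking its trace gives $1+(d^2-1)\lambda=\mathbb E(\mathrm{tr}\,R)^2$.

Since $\mathbb E\,\mathrm{tr}\,R^2=d$ and $\mathbb E\,\mathrm{tr}\,R^4=2d$, Hölder's inequality gives $\mathbb E\,\mathrm{tr}\,R\ge d/\sqrt2$. Hence $\lambda\ge1/3$.

The vector $b=\sqrt d\,\mathrm{vec}(G)$ is standard complex Gaussian, and $q_{A\otimes B}(b)=d\,\mathrm{tr}(U^*AU\,RB^\top R)$. It follows that $\mathbb E[q_\Delta(b)\mid U]=\lambda q_\Delta(a)$. By Jensen's inequality,
$$\mathbb Eq_\Delta(a)^4\le81\,\mathbb Eq_\Delta(b)^4=81(3+6\,\mathrm{tr}\,\Delta^4)\le729.$$
By (1), $\mathbb Eq_{xx^*}^2\le3$. The Cauchy–Schwarz inequality now gives $\mathbb E[q_\Delta^2q_{xx^*}]\le27\sqrt3<47$. ∎

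#### A.4.2 Proof of Lemma 4

Let $\Sigma$ be the projector onto the symmetric subspace of $(\mathbb C^D)^{\otimes4}$, and let $Q=D^{-2}\sum_{P\in\mathcal P}P^{\otimes4}$. The fourth moment formula for Clifford orbits [27], specialized to a uniform stabilizer state, reads
$$\mathbb E(\psi\psi^*)^{\otimes4}=\frac{6(4I+DQ)\Sigma}{D(D+1)(D+2)(D+4)}.$$
For any matrix $M$, with $t_k=\mathrm{tr}\,M^k$, summing over cycle types gives
$$24\,\mathrm{tr}(\Sigma M^{\otimes4})=t_1^4+6t_1^2t_2+3t_2^2+8t_1t_3+6t_4.$$

Let $\Delta\in V$ with $\|\Delta\|_2=1$. For $M=\Delta$, this expression lies in $[0,9]$. For $M=P\Delta$, write $t_k(P)$ for the traces. We bound their sums over $P$ as follows.

- Parseval's identity gives $\sum_Pt_1(P)^2=D$. Hence $\sum_Pt_1(P)^4\le D\|\Delta\|_{\mathcal P}^2$. Since $|t_2(P)|\le1$, also $\sum_Pt_1(P)^2|t_2(P)|\le D$.
- We have $t_2(P)=D^{-1}\sum_{P'}\epsilon(P,P')\,t_1(P')^2$, where the commutation signs $\epsilon(P,P')$ form a Hadamard matrix of order $D^2$. Hence $\sum_Pt_2(P)^2=\sum_Pt_1(P)^4$.
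- We have $|t_3(P)|\le\|\Delta P\Delta\|_2$ and $|t_4(P)|\le\|\Delta P\Delta\|_2^2$. Moreover, $\sum_P\|\Delta P\Delta\|_2^2=\sum_P\mathrm{tr}(\Delta^2P\Delta^2P)=D$. Hence $\sum_P|t_1(P)t_3(P)|\le D$ and $\sum_P|t_4(P)|\le D$.

Combining these bounds,
$$D^4\,\mathbb E(\psi^*\Delta\psi)^4\le9+\frac1{4D}\cdot D\big(4\|\Delta\|_{\mathcal P}^2+20\big)=14+\|\Delta\|_{\mathcal P}^2.$$
Lemma 3 completes the proof. ∎

#### A.4.3 Proof of Proposition 4

*Part 1.* By invariance of domain, it suffices to find a manifold of such channels with dimension at least $3rD/8$. For $r\le2$, the unitary channels have dimension $D-1\ge3rD/8$.

For $r\ge3$, let $X$ be the uniform mixture of $r$ distinct Weyl unitaries, including the identity, the shift and the clock. It has rank $r$. Positive semidefinite matrices of rank $r$ form a manifold of dimension $2rD-r^2$, whose normal space at $X$ consists of the Hermitian $M$ with $MX=0$.

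Suppose that such an $M$ lies in $V^\perp$, so that $M=A\otimes I+I\otimes B$. Then $AK_l+K_lB^\top=0$ for every Kraus operator. The identity gives $B^\top=-A$. The shift and the clock then force $A$ to be scalar, so $M=0$. The manifold thus meets $X+V$ transversally at $X$. Since $\dim V^\perp=2D-1$, the intersection is locally a manifold of dimension
$$2rD-r^2-(2D-1)=(r-1)(2D-r-1)\ge rD/2.$$

*Part 2.* Let $r'$ be the largest power of two not exceeding $\min(r,D/2)$, so that $r'\ge r/2$. Index the $n$-qubit Pauli matrices $P_v$ by $v\in\mathbb F_2^{2n}$. Consider the two Pauli channels which are uniform on a subspace of size $r'$ and on one of its other cosets. Their Choi matrices have rank $r'$ and are orthogonal.

Each $P_v$ is an eigenvector of both channels, and the eigenvalues differ for exactly $D/(2r')$ nonzero values of $v$. A Pauli channel with eigenvalues $\lambda_v$ satisfies
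$$q_X(a)=\frac1d\sum_v\lambda_v\,\mathrm{tr}(P_vU^*P_vU).$$
For a Clifford gate, the term indexed by $v\ne0$ vanishes unless $U^*P_vU=\pm P_v$. This has probability $1/(D-1)$ for uniform $U$. The two fidelities therefore differ with probability at most $D/(2r'(D-1))\le2/r$.

Now compose both channels with the same uniform Clifford gate. For each gate of the given list, the two resulting fidelities differ with probability at most $2/r$. Some composition thus has at most $2m/r$ differences. ∎
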